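\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Expect}[1]{\mathcal{E}\left\{#1\right\}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\drift}{\mathcal{A}}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proof}{Proof}

\allowdisplaybreaks
\begin{document}
\begin{frontmatter}

\title{Stochastic Linear $\mathcal{W}_\infty$ Output-Feedback Control:
A Proof by One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the output-feedback theorem of Cardoso and
Raffo for linear It\^o systems with bounded additive noise. The theorem states
that feasibility of three strict linear matrix inequalities (LMIs) yields
stochastic dissipation and, for bounded disturbances, mean-square ultimate
boundedness. The storage function is written as a sum of two squares, and its
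drift is read off from the synthesis LMI after one scalar cancellation. No
Hamilton--Jacobi equation, block inversion, or bounded real lemma is needed. The
statement leaves the scale of the storage function open, and the admissible
scales are determined exactly. A scalar example shows that the scales used in
the original proof can be inadmissible.
\end{abstract}

\begin{keyword}
Stochastic Control, Robust Control, Dynamic Output Feedback,
$\mathcal{W}_\infty$ Control, Linear Matrix Inequalities, Dissipativity.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Disturbance attenuation for systems driven by noise has been studied for several
decades. \cite{peters1994} have treated mixed
$\mathcal{H}_2/\mathcal{H}_\infty$ design, \cite{ugrinovskii1998} stochastic
uncertainty, and \cite{zhang2006} nonlinear It\^o dynamics. These designs measure
performance by energy. The $\mathcal{W}_\infty$ approach
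\citep{aliyu2011,cardoso2021} uses a Sobolev norm instead, so that the rate of
the cost variable is penalized as well.

\cite{cardoso2026} have carried this approach over to linear It\^o systems. Their
Theorem~1 builds a dynamic output-feedback controller from three linear matrix
inequalities (LMIs), and asserts a dissipation inequality and a mean-square
ultimate bound. Its proof starts from a Hamilton--Jacobi--Bellman--Isaacs
inequality. It then parametrizes the inverse of a closed-loop Lyapunov matrix,
applies successive congruences and a Schur complement, and recovers the Lyapunov
matrix by an LDU factorization.

The design belongs to a well-known family. The linearizing change of variables is
due to \cite{scherer1997} and \cite{masubuchi1998}, and \cite{gahinet1996} has
given related controller formulas. The usual verification forms the closed-loop
realization, factors the Lyapunov matrix, and matches block products with the
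synthesis LMI; see \citet[Appendix~A.1]{scherer2013} for a compact account of the
congruence. Lyapunov functions that split into a state term and an
estimation-error term are also classical in $\mathcal{H}_\infty$ theory
\citep{doyle1989,petersen1991}.

This work uses such a splitting to dispense with the block computations. One
square depends on the controller state and the other on an estimation error.
Their cross terms cancel in It\^o's formula, and what remains is the quadratic
form of the synthesis LMI. The coordinates $(p,e)$ below come from the congruence
factor of \cite{scherer1997}, and the cancellation is the scalar form of their
identity. What is offered here is a shorter argument, not a new parametrization.

There are two contributions: (i) a self-contained proof of both conclusions of
the theorem, from the same LMIs and for the same controller; and (ii) the exact
range of scales of the storage function for which the dissipation inequality
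holds. The second point repairs a step of the original proof. \cite{cardoso2026}
also remark, outside the statement of their theorem, that the design minimizes
the ultimate bound. That claim is not made here, for the reason given in
Section~\ref{sec:example}.

\subsubsection{Notation and definitions:}
A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.
Matrix inequalities refer to symmetric matrices, and $(a,b)$ is a stacked column
vector. Processes are defined on a complete filtered probability space with
filtration $\{\mathcal{F}_t\}$ and expectation $\mathcal{E}$. We set
$\|w\|_{\mathcal{L}_\infty}^2\triangleq
\operatorname{ess\,sup}_{t\ge0}\Expect{\|w(t)\|^2}$, which is the usual norm for
deterministic $w$. For weights $\Gamma_0,\Gamma_1>0$,
\[
\|z\|^2_{\mathcal{W}_{1,2,\Gamma}}\triangleq
\int_0^\infty\big(z'\Gamma_0z+\dot z'\Gamma_1\dot z\big)dt .
\]

\section{Preliminaries}

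Two elementary facts are used. The first is
\begin{equation}\label{eq:schur}
\begin{bmatrix}X&Y'\\Y&Z\end{bmatrix}>0
\;\Longrightarrow\; Z>0,\quad X>Y'Z^{-1}Y,
\end{equation}
as one sees by evaluating the form at $(0,a)$ and $(a,-Z^{-1}Ya)$.

The second is It\^o's formula \citep[Chapters~3--4]{oksendal2003}. Let
$d\xi=b\,dt+\Sigma\,dm$, where $m$ is a standard Brownian motion, $\Sigma$ is
bounded, $\Expect{\|\xi(0)\|^2}<\infty$, and $\Expect{\|b\|^2}$ is locally
integrable. For $v=\xi'K\xi$ with $K=K'$, the differential $dv$ is
$(\drift v)dt$ plus a martingale increment, where
\begin{equation}\label{eq:ito}
\drift v\triangleq 2\xi'Kb+\trace(\Sigma'K\Sigma).
\end{equation}
Thus $\Expect{v}$ is locally absolutely continuous, with derivative
$\Expect{\drift v}$ almost everywhere. The symbol $\Expect{dv}$ stands for the
conditional increment $(\drift v)dt$.

\section{The Stochastic Linear $\mathcal{W}_\infty$ Problem}

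The plant and the controller are
\begin{align}
\mathcal{P}:&\begin{cases}
dx=f\,dt+E_x(t)\,dm,\quad f\triangleq Ax+Bu+Dw,\\
y=Cx+E_y\,d\delta,\quad z=\Expect{x},
\end{cases}\label{eq:plant}\\
\mathcal{K}:&\begin{cases}
u=C_fx_f+D_fy,\\
dx_f=(A_fx_f+B_fy)\,dt,
\end{cases}\label{eq:controller}
\end{align}
where $m$ and $\delta$ are standard vector $\mathcal{F}_t$-Brownian motions and
$E_x$ is deterministic and measurable. \cite{cardoso2026} denote $C$ by both
$A_y$ and $C$.

The output enters the loop only through $y\,dt$, and $d\delta\,dt=0$. We
therefore close the loop with $y=Cx$, exactly as in equation~(30) of that paper.
Remark~\ref{rem:noise} covers the other reading, in which the measurement carries
white noise.

Let $\X\triangleq(x,x_f)$. Throughout, $\X(0)$ is $\mathcal{F}_0$-measurable and
square integrable, and $w$ is progressively measurable with $\Expect{\|w\|^2}$
locally integrable. The closed loop is linear. Hence, for bounded $E_x$,
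variation of constants gives a unique solution with locally bounded second
moment, and \eqref{eq:ito} applies.

\section{Direct Verification of the LMI-Based $\mathcal{W}_\infty$ Controller}

Fix $\gamma^*>0$ and $\Gamma_0,\Gamma_1>0$. For decision variables $S$, $W$, $N$
(symmetric) and $B_s$, $C_s$, $D_f$, write
\[
F\triangleq AS+BC_s,\quad G\triangleq A+BD_fC,\quad H\triangleq WA+B_sC.
\]
The semidefinite program of \cite{cardoso2026} minimizes $\trace(N)$ subject to
\begin{gather}
\begin{bmatrix}N&E_x'(t)\\E_x(t)&W\end{bmatrix}>0\;\;\forall t,\qquad
\begin{bmatrix}S&I\\I&W\end{bmatrix}>0,\label{eq:lmi12}\\
M\triangleq\begin{bmatrix}
F+F'&0&D&S&F'\\
0&H+H'&WD&I&G'\\
D'&D'W&-\gamma^*I&0&D'\\
S&I&0&-\Gamma_0^{-1}&0\\
F&G&D&0&-\Gamma_1^{-1}
\end{bmatrix}<0.\label{eq:lmi3}
\end{gather}
Here \eqref{eq:lmi3} is their third constraint with its blocks written out. The
following is their Theorem~1, with the storage function made explicit. Only
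feasibility is required.

\begin{theorem}\label{thm:main}
Let \eqref{eq:lmi12}--\eqref{eq:lmi3} hold, and let $T>0$ be arbitrary. Put
$Q\triangleq S-W^{-1}$ and $L\triangleq BD_f-W^{-1}B_s$, and use in
\eqref{eq:controller} the matrices
\begin{equation}\label{eq:gains}
\begin{aligned}
A_f&=TQ^{-1}\big(F-LCS+W^{-1}G'\big)T^{-1},\\
B_f&=TQ^{-1}L,\qquad C_f=(C_s-D_fCS)T^{-1}.
\end{aligned}
\end{equation}
With $p\triangleq T^{-1}x_f$ and $\eta\triangleq x-Qp$, define
\begin{equation}\label{eq:V}
V\triangleq p'Qp+\eta'W\eta,\qquad \sigma(t)\triangleq\trace(E_x'WE_x).
\end{equation}
Let $v=\kappa V$, where $\kappa>0$ is any number such that
\begin{equation}\label{eq:kappa}
\kappa\,\sigma(t)\le\trace(N)\quad\forall t.
\end{equation}
The value $\kappa=\|W\|^{-2}$ always qualifies. Then $v$ is a positive definite
quadratic form in $\X$, and:
\begin{enumerate}
\item[1)] There are $\alpha,\beta>0$ such that, along the closed-loop
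trajectories,
\begin{equation}\label{eq:diss}
\Expect{dv}\le\big(-\alpha\|\X\|^2+\beta\|w\|^2+\trace(N)\big)dt.
\end{equation}
\item[2)] There are $c_1,c_2>0$, independent of $w$ and $\X(0)$, such that
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}\Expect{\|\X(t)\|^2}\le
\frac{c_1\|w\|^2_{\mathcal{L}_\infty}+\trace(N)}{c_2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:schur} and \eqref{eq:lmi12}, we have $W>0$, $Q>0$, and
$N>E_x'W^{-1}E_x$. So $V$ is positive definite and $E_x$ is bounded. Since
$W\le\|W\|^2W^{-1}$, the value $\kappa=\|W\|^{-2}$ satisfies \eqref{eq:kappa}.

Put $e\triangleq x-Sp$ and $h\triangleq W^{-1}(He-G'p)$. The definitions give
$W\eta=p+We$ and $LC=G-W^{-1}H$. By \eqref{eq:gains}, the controller reads
\[
u=C_sp+D_fCe,\qquad Q\dot p=(F+W^{-1}G')p+LCe.
\]
Hence $f=Fp+Ge+Dw$ and
\begin{equation}\label{eq:loop}
\begin{aligned}
Q\,dp&=(Fp+Ge-h)\,dt,\\
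d\eta&=(h+Dw)\,dt+E_x\,dm,
\end{aligned}
\end{equation}
where the second line is $dx$ minus the first. Apply \eqref{eq:ito} to the two
squares in \eqref{eq:V}. With $\zeta\triangleq(p,e,w,0,0)$,
\begin{align}
\drift V-\sigma&=2p'(Fp+Ge-h)+2(p+We)'(h+Dw)\nonumber\\
&=2p'Fp+2e'He+2(p+We)'Dw\nonumber\\
&=\zeta'M\zeta+\gamma^*\|w\|^2.\label{eq:identity}
\end{align}
The middle equality holds because the terms $p'h$ cancel and
$e'Wh=e'He-p'Ge$.

\noindent 1) Dissipation: Since $M<0$ and $\X=(Sp+e,Tp)$ is a linear function of
$\zeta$, there is $\varepsilon>0$ with $\zeta'M\zeta\le-\varepsilon\|\X\|^2$.
Multiplying \eqref{eq:identity} by $\kappa$ and using \eqref{eq:kappa} gives
\eqref{eq:diss}, with $\alpha=\kappa\varepsilon$ and $\beta=\kappa\gamma^*$.

\noindent 2) Ultimate bound: Choose $a,b>0$ with $a\|\X\|^2\le v\le b\|\X\|^2$.
Put $\lambda=\alpha/b$ and $k=\beta\|w\|^2_{\mathcal{L}_\infty}+\trace(N)$, which
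we may assume finite. By \eqref{eq:diss}, the function $\varphi=\Expect{v}$
satisfies $\dot\varphi\le-\lambda\varphi+k$ almost everywhere. Therefore
\[
a\,\Expect{\|\X(t)\|^2}\le\varphi(t)\le\varphi(0)\exp(-\lambda t)+k/\lambda,
\]
and \eqref{eq:bound} holds with $c_1=\beta$ and $c_2=a\lambda$.\hfill\qed
\end{proof}

The last step is the standard Gronwall argument. It replaces the original passage
through time averages, which bounds the upper limit of a function by that of its
running mean. Such a bound is not valid in general, as $\sin^2t$ shows.

Theorem~\ref{thm:main} is now proved. The same identity also gives the
$\mathcal{W}_\infty$ performance for which the controller was designed.

\begin{corollary}\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:main},
\begin{gather}
\drift V+x'\Gamma_0x+f'\Gamma_1f\le\gamma^*\|w\|^2+\sigma,\label{eq:perf}\\
\|z\|^2_{\mathcal{W}_{1,2,\Gamma}}\le
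\gamma^*\|\Expect{w}\|^2_{\mathcal{L}_2}+V\big(\Expect{\X(0)}\big).
\label{eq:gain}
\end{gather}
\end{corollary}

\begin{proof}
Let $\bar\zeta=(p,e,w,\Gamma_0x,\Gamma_1f)$. Since $Sp+e=x$ and $Fp+Ge+Dw=f$,
\[
0\ge\bar\zeta'M\bar\zeta=\zeta'M\zeta+x'\Gamma_0x+f'\Gamma_1f.
\]
With \eqref{eq:identity}, this is \eqref{eq:perf}. The means obey the closed-loop
equations with $E_x=0$ and disturbance $\Expect{w}$, and $\dot z=\Expect{f}$
almost everywhere. Integrating \eqref{eq:perf} for that system and using $V\ge0$
gives \eqref{eq:gain}.\hfill\qed
\end{proof}

\begin{remark}\label{rem:scale}
Condition \eqref{eq:kappa} costs no generality. The original statement does not
specify $v$. Its proof uses both $\frac12\X'P\X$ and $\X'P\X$, where
\[
P^{-1}=\begin{bmatrix}S&T\\T&TQ^{-1}T\end{bmatrix}.
\]
Multiplying this matrix by the matrix of the form \eqref{eq:V} gives $I$, so
$\X'P\X=V$. At $\X=0$ and $w=0$, inequality \eqref{eq:diss} for $v=\kappa V$ is
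exactly \eqref{eq:kappa}. Thus Theorem~\ref{thm:main} covers every positive
multiple of the original storage function for which \eqref{eq:diss} holds at all
states and times. The scale matters because the upper-left block of $P$ is $W$,
whereas the original proof takes it to be $W^{-1}$.
\end{remark}

\begin{remark}\label{rem:noise}
Suppose instead that $y\,dt=Cx\,dt+E_y\,d\delta$, with $\delta$ independent of
$m$. The two lines of \eqref{eq:loop} gain the terms $LE_y\,d\delta$ and
$W^{-1}B_sE_y\,d\delta$, respectively, and the drifts do not change. So
\eqref{eq:identity} holds with $\sigma$ increased by the constant
\[
\sigma_y=\trace\big(E_y'(L'Q^{-1}L+B_s'W^{-1}B_s)E_y\big).
\]
Since $\trace(N)>0$, both conclusions of Theorem~\ref{thm:main} follow as before,
with $\kappa=(\|W\|^2+\sigma_y/\trace(N))^{-1}$.
\end{remark}

\section{Illustrative scalar example}\label{sec:example}

Take $A=-1$, $B=C=D=E_x=1$, $E_y=0$, $\Gamma_0=\Gamma_1=1/6$, and $\gamma^*=3$.
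For any $W>2$, choose
\[
S=1,\quad C_s=D_f=0,\quad B_s=W-W^2,\quad N=2/W.
\]
Then \eqref{eq:lmi12} holds, $F=G=-1$, and $H=-W^2$. The form of $M$ is strictly
concave in its last two arguments, and its maximum over them is
\begin{align*}
&-2p^2-2W^2e^2+2(p+We)w-3w^2\\
&\qquad+\tfrac16(p+e)^2+\tfrac16(w-p-e)^2\\
&\quad\le-\tfrac16p^2-\big(W^2-\tfrac56\big)e^2-\tfrac12w^2.
\end{align*}
Here we used $2(p+We)w\le p^2+W^2e^2+2w^2$, $(p+e)^2\le2(p^2+e^2)$, and
$(w-p-e)^2\le3(p^2+e^2+w^2)$. Hence \eqref{eq:lmi3} holds too.

In this example $\sigma=W$, and $W/2>2/W=\trace(N)$. By Remark~\ref{rem:scale},
neither $V$ nor $V/2$ satisfies \eqref{eq:diss}. The rescaling in
Theorem~\ref{thm:main} is therefore necessary.

Moreover, $\trace(N)\to0$ as $W\to\infty$, so these points form a minimizing
family for the semidefinite program. Yet each gives $u=0$, and hence
$\Expect{x^2}\to1/2$ when $w=0$. The LMIs are strict, so for fixed $W$ the choice
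$C_s=D_f=-\rho$ is also feasible for small $\rho>0$. It gives $u=-\rho x$ and the
smaller limit $1/(2+2\rho)$. Thus $c_2$ must depend on the decision variables,
and minimizing $\trace(N)$ need not minimize the stationary variance.

The objective regains its meaning if the first LMI in \eqref{eq:lmi12} is
replaced by
\[
\begin{bmatrix}N&E_x'(t)W\\WE_x(t)&W\end{bmatrix}>0\quad\forall t.
\]
By \eqref{eq:schur}, this gives $\sigma<\trace(N)$. The proofs above then apply
with $\kappa=1$, and integrating \eqref{eq:perf} yields
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Expect{x'\Gamma_0x+f'\Gamma_1f}ds
\le\gamma^*\|w\|^2_{\mathcal{L}_\infty}+\trace(N).
\]

\section{Conclusion}

This work derived both conclusions of the output-feedback theorem of
\cite{cardoso2026} from the single identity \eqref{eq:identity}. For linear
plants with bounded additive noise, every feasible point of the LMIs gives
stochastic dissipation for a suitably scaled storage function, and a mean-square
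ultimate bound for bounded disturbances. The identity also gave the Sobolev gain
of the mean state and the exact range of admissible scales. Minimizing the
ultimate bound itself is a separate problem and is not addressed here.

\end{document}
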